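# Robust Decidability of Sampled-Data Temporal Logic Control with Exact Polyhedral Labels and Unrestricted Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known decidability results for temporal logic control of general continuous-time nonlinear systems make three concessions. They enlarge the disturbance, shrink the regions named in the specification, and bound the sampling rate in advance. We prove that the first concession suffices when the regions are rational polyhedral sets. Consider a computable Lipschitz control system with additive disturbances in every direction, a bounded polyhedral state constraint, and a continuous-time linear temporal logic formula. Given disturbance bounds $\delta_2>\delta_1\ge0$, our algorithm either constructs a finite-state sampled-data controller that tolerates $\delta_1$, or establishes that no sample-and-hold controller, at any sampling rate, tolerates $\delta_2$. Both answers concern the same specification. Consequently, the supremum of the tolerable disturbance bounds is computable. The main step shows that a controller with an arbitrarily short sampling period can be replaced by one with a computable period, at an arbitrarily small cost in disturbance tolerance.

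## I. Introduction

Abstraction-based synthesis replaces a control problem by a finite game. A winning strategy in the game gives a correct controller. When the game is lost, one would like to conclude that the original problem has no robust solution.

Liu [1] (see also [2]) obtained such a conclusion for continuous-time nonlinear systems. Fix a sampling period $T$, disturbance bounds $\delta_2>\delta_1$, and $\varepsilon>0$. His procedure either finds a controller for disturbance $\delta_1$, or shows that no controller of period $T$ handles disturbance $\delta_2$ after every atomic proposition has been shrunk by $\varepsilon$. He left open whether the negative answer can be made to cover all sampling periods.

The shrinking is a separate obstacle, and taking $\varepsilon$ small does not remove it. Consider the task of crossing a line and never crossing back,
$$
(x<0)\ \mathcal U\ \Box(x\ge0).\tag{1}
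$$
A controller can enforce (1) against large disturbances. But once the two propositions are shrunk, by however little, no continuous trajectory satisfies it. The negative answer is then true for every system and carries no information.

We remove both restrictions for rational polyhedral propositions. Under Assumptions 1 and 2 below, we prove the following.

- For each sampling period there is a computable finite abstraction that is robustly complete for the unmodified specification (Theorem 1).
- There is a computable $\tau^*>0$ such that, if any sample-and-hold controller tolerates $\delta_2$, then one of period $\tau^*$ tolerates $\delta_1$ (Theorem 2).
- Realizability is decidable up to the disturbance gap alone, and the optimal disturbance margin is computable (Theorem 3 and Corollary 1).

The open problem of [1], which allows shrinking and non-polyhedral labels, follows as Corollary 2. Trajectories may cross boundaries infinitely often in bounded time, and controllers see only the sampled states.

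The difficulty is that closeness of trajectories no longer implies anything about their labels. A fast controller can manoeuvre around a corner of a region at scales that a slow controller cannot resolve, so tracking it is of no use. Our slow controller instead performs magnified copies of these manoeuvres. A pumping argument bounds the number of scales it needs, and a potential function controls the drift caused by the magnification.

### A. Related work

The idea that noise can restore decidability appears in [3], [4]. Robust completeness was proved for discrete-time nonlinear systems in [5], for sampled-data systems in [1], and for stochastic systems in [6]. The recent approximate completeness result for monotone systems in [7] also refers to a shrunken specification. The margins computed in [8] are those of a given discrete-time controller, whereas we optimize over all sampled-data controllers.

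Inter-sample changes of labels are treated in [9], which gives a sound verification method assuming at most one boundary crossing per period. Continuous-time temporal logic for constant-rate and polyhedral systems is studied in [10], [11], without sampled-data feedback. In a model without a disturbance gap, the existence of a controller with some unspecified sampling rate is undecidable, even for timed automata [12].

Our proofs adapt three established ideas. Running a simulated copy of the system, and aiming at a nearby point of its winning set, come from Krasovskii and Subbotin [13]; see also [14]. Finite summaries of signals come from the composition method for linear orders [15]. Summaries of excursions below a given height are standard in pushdown games [16].

## II. Problem Formulation

### A. Continuous-time control system

Write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed Euclidean ball. Disturbances are measured in a norm $\|\cdot\|$, either the Euclidean or the maximum norm, with closed unit ball $\mathbb B$. Thus $\|\cdot\|\le|\cdot|\le\sqrt n\,\|\cdot\|$. For $\delta\ge0$, the system $\mathcal S_\delta$ is
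$$
x'\in f(x,u)+\delta\mathbb B,\qquad x\in\mathbb R^n,\ u\in U.
$$
Its trajectories are absolutely continuous and satisfy the inclusion almost everywhere.

**Assumption 1.** The set $U$ is a nonempty finite union of compact rational boxes, possibly degenerate. Positive rationals $M,\Lambda$ are given such that $|f|\le M$ and
$$
|f(x,u)-f(y,v)|\le\Lambda(|x-y|+|u-v|).
$$
The function $f$ can be evaluated at rational points to any requested accuracy.

A Lipschitz vector field given on a box extends to $\mathbb R^n$ by composition with the projection onto that box.

A *sample-and-hold strategy* maps each history of sampled states to a command $(u,h)$. The input $u$ is held for time $h$, after which the next sample is taken. The holding times of a strategy must have some positive lower bound. The strategy has *period* $T$ if they all equal $T$. It is *finite-state* if it is implemented by a finite automaton that reads the class of each sample in a finite semialgebraic partition.

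### B. Specifications and labelling function

Formulas are built from a finite set $\Pi$ of propositions using Boolean connectives and $\mathcal U$. A labelling function $L:\mathbb R^n\to2^\Pi$ interprets the propositions. As in [1], the formula $\psi_1\mathcal U\psi_2$ holds at time $t$ if there is a *witness* $t'\ge t$ such that $\psi_2$ holds at $t'$ and $\psi_1$ holds on $[t,t')$. The operators $\Diamond$, $\Box$ and release are derived as usual.

A finite set $\mathcal H$ of affine hyperplanes partitions $\mathbb R^n$ into *cells*, according to the signs $-,0,+$ of their defining functions. Cells are convex and may have any dimension.

**Assumption 2.** A finite set $\mathcal H$ of rational hyperplanes is given, and $L$ is constant on each cell. The state constraint $X$ is a bounded union of cells. The initial set $X_0\subset X$ is a nonempty union of cells.

A strategy *realizes* $(\varphi,L)$ for $\mathcal S_\delta$ if every controlled trajectory from $X_0$ stays in $X$ and satisfies $\varphi$ at time $0$. We add a proposition for $X$ and include $\Box X$ as a conjunct of $\varphi$.

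### C. Robust decidability with exact labels

**Problem 1.** Given the data above and rationals $\delta_2>\delta_1\ge0$, do one of the following:

- construct a sample-and-hold strategy realizing $(\varphi,L)$ for $\mathcal S_{\delta_1}$; or
- report correctly that no sample-and-hold strategy realizes $(\varphi,L)$ for $\mathcal S_{\delta_2}$.

Assumptions 1 and 2 are in force unless stated otherwise. In the proofs we rescale time by a rational factor so that
$$
M+\sqrt n\,\delta_2\le1.\tag{2}
$$
All trajectories of $\mathcal S_\delta$ with $\delta\le\delta_2$ then have speed at most one.

We use three classical results.

1. The first-order theory of the real field has effective quantifier elimination [17].
2. Satisfiability of first-order sentences over the real order, with arbitrary unary predicates, is decidable [18]. By relativization, the same holds over $[0,1]$.
3. Games on finite graphs with $\omega$-regular winning conditions can be solved, and a finite-memory winning strategy can be computed [19].

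## III. Types and Finite Abstractions

### A. Types of paths

Let $\Phi$ be the set of subformulas of $\varphi$. Let $\mathcal M$ be the finite monoid of maps from $\{0,1\}^\Phi$ to itself. Products of subsets of $\mathcal M$ are taken elementwise.

Given a path $\mathbf x:[a,b]\to\mathbb R^n$ and $v\in\{0,1\}^\Phi$, evaluate formulas along $\mathbf x$ with witnesses restricted to $[a,b]$, and with one additional rule. The formula $\psi=\psi_1\mathcal U\psi_2$ also holds at $t$ if $\psi_1$ holds on $[t,b]$ and $v(\psi)=1$. The *type* $\operatorname{tp}(\mathbf x)\in\mathcal M$ sends $v$ to the resulting vector of truth values at time $a$.

**Lemma 1.**

1. For concatenated paths, $\operatorname{tp}(\mathbf x\mathbf y)=\operatorname{tp}(\mathbf x)\circ\operatorname{tp}(\mathbf y)$.
2. The type depends only on $L\circ\mathbf x$. It is unchanged by a continuous nondecreasing surjective change of time.
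3. One can compute an $\omega$-regular set $\Omega\subset\mathcal M^\omega$ with the following property. If a path on $[0,\infty)$ is cut at times $0=t_0<t_1<\cdots$ tending to infinity, then it satisfies $\varphi$ exactly when the sequence of types of its pieces belongs to $\Omega$.

The proof is in the Appendix.

For a path on $[a,b]$, the *colour* of a time $t$ consists of the cell of $\mathbf x(t)$ and the type of $\mathbf x|_{[t,b]}$. Let $N_0$ be the number of cells times $|\mathcal M|$, which bounds the number of colours.

Lemma 1 gives the following *shortcut rule*. If $s<t$ have the same colour, then $\mathbf x|_{[s,t]}$ may be replaced by any path in their common cell with the same endpoints, without changing the type. Indeed, the new label signal on $[s,b]$ is a time change of the old signal on $[t,b]$.

### B. Partitions that preserve types

For $\rho>0$, let $\Theta(x,y;w,\rho)$ be the set of types of Lipschitz paths $\mathbf x:[0,1]\to\mathbb R^n$ from $x$ to $y$ with $\|\mathbf x'-w\|<\rho$ almost everywhere.

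**Lemma 2.** For each $m\in\mathcal M$, the set $\{(x,y,w,\rho):m\in\Theta(x,y;w,\rho)\}$ is semialgebraic, and a description of it can be computed.

The proof, which covers paths with infinitely many crossings, is in the Appendix. The next lemma takes the place of shrinking the labels.

**Lemma 3 (Rounding).** Given rationals $a,b>0$, one can compute a finite semialgebraic partition of $B(0,b)$ whose classes have diameter at most $a$ and each lie in one cell, with the following property. Write $\sim$ for membership in the same class. If $x\sim\tilde x$, $y\sim\tilde y$, $|w|\le b$ and $0<\rho\le b$, then
$$
\Theta(x,y;w,\rho)\subset\Theta(\tilde x,\tilde y;w,\rho+a).
$$

*Proof.* The paths on the left stay in $B(0,(2+\sqrt n)b)$. Compute a finite rational set $Z$ such that every point of this ball is within $a/(8N_0)$ of a point of $Z$ in the same cell. Such a set exists and can be found by search and quantifier elimination. Fix also a finite rational $a/4$-net of $B(0,b)$.

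Classify a point $x$ by its cell, by its cube in a grid of cubes of diameter at most $a$, and by all the sets
$$
\Theta(x,z;t\bar w,t\bar\rho),\qquad\Theta(z,x;t\bar w,t\bar\rho).
$$
Here $z\in Z$, $\bar w$ is in the net, $t\in(0,1)$ is a multiple of $1/(2N_0)$, and $\bar\rho\in(0,b+a]$ is a multiple of $a/4$. By Lemma 2, this is a computable finite semialgebraic partition.

Take a path that contributes to $\Theta(x,y;w,\rho)$. Two of the $N_0+1$ times $i/N_0$ have the same colour. Between them, replace the path by two segments that meet, at the middle time $t$, in a point $z\in Z$. Choose $z$ in the common cell and within $a/(8N_0)$ of the midpoint of the chord. The shortcut rule preserves the type. The new velocities differ from the average velocity of the replaced part by at most $a/4$.

Choose $\bar w$ within $a/4$ of $w$, and choose $\bar\rho\in[\rho+a/2,\rho+3a/4]$. The new path satisfies $\|\mathbf x'-\bar w\|<\bar\rho$. By the definition of $\sim$, its part on $[0,t]$ can be replaced by a path from $\tilde x$ to $z$ with the same duration, type and velocity bound. Likewise, its part on $[t,1]$ can be replaced by a path from $z$ to $\tilde y$. The result satisfies $\|\mathbf x'-w\|<\rho+a$. ∎

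## IV. Robustly Complete Abstraction and Robust Decidability

### A. Robustly complete abstraction

**Theorem 1 (Robust completeness with exact labels).** Under Assumptions 1 and 2, given rationals $T>0$ and $\delta_2>\delta_1\ge0$, one can compute a finite $\omega$-regular game with these properties.

1. If a strategy of period $T$ realizes $(\varphi,L)$ for $\mathcal S_{\delta_2}$, then the controller wins the game.
2. If the controller wins the game, then one can compute a finite-state strategy of period $T$ realizing $(\varphi,L)$ for $\mathcal S_{\delta_1}$.

*Proof.* Put $\gamma=(\delta_2-\delta_1)/8$. Choose an integer $N$ such that $\tau=T/N$ satisfies $2\Lambda\tau\le\gamma$. Apply Lemma 3 with $a=\gamma\tau$ and with $B(0,b)\supset X+B(0,\tau)$. Choose an algebraic point $z_P$ in each class $P$, and a finite rational $\gamma/\Lambda$-net $A\subset U$.

For $P\subset X$ and $\bar u\in A$, compute a rational vector $v$ within $\gamma$ of $f(z_P,\bar u)$. By Lemma 2 we can compute
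$$
\Theta_{\bar u}(P,P')=\Theta\big(z_P,z_{P'};\tau v,\tau(\delta_1+5\gamma)\big).
$$
If $|x-z_P|\le2\tau$ and $|u-\bar u|\le\gamma/\Lambda$, then $|f(x,u)-v|\le3\gamma$. This has two consequences.

(a) Consider a trajectory of $\mathcal S_{\delta_1}$ under $\bar u$, from $x\in P$ to $y\in P'$ in time $\tau$. Its type lies in $\Theta(x,y;\tau v,\tau(\delta_1+4\gamma))$, and hence in $\Theta_{\bar u}(P,P')$ by Lemma 3.

(b) Each type in $\Theta_{\bar u}(P,P')$ is the type of a path from $z_P$ to $z_{P'}$ of duration $\tau$, whose speed is at most one by (2). This path is a trajectory of $\mathcal S_{\delta_2}$ under every $u\in U$ within $\gamma/\Lambda$ of $\bar u$.

A *$\bar u$-chain* is a sequence $P_0,\dots,P_l$ with $l\le N$, such that $P_i\subset X$ and $\Theta_{\bar u}(P_i,P_{i+1})\ne\emptyset$ for $i<l$. Call $\bar u$ *admissible* at $P$ if no $\bar u$-chain from $P$ ends outside $X$. Let $\Theta^N_{\bar u}(P,P')$ be the union, over chains of length $N$ from $P$ to $P'$, of the products of their type sets.

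The opponent starts the game in any class contained in $X_0$. At $P$, the controller chooses an admissible $\bar u$, and loses if there is none. The opponent then chooses $P'$ with $\Theta^N_{\bar u}(P,P')\ne\emptyset$. The controller wins if every sequence obtained by selecting one type from each successive set belongs to $\Omega$. This condition is $\omega$-regular, by closure under projection and complement.

By (a) and Lemma 1, a finite-memory winning strategy realizes the specification for $\mathcal S_{\delta_1}$. This proves the second assertion.

For the first, feed the representatives $z_P$ to the given strategy and round its outputs to $A$. By (b), each resulting history is the sample history of a controlled trajectory of $\mathcal S_{\delta_2}$. The rounded inputs are admissible, since otherwise such a trajectory would leave $X$. Again by (b), every selection of types along a play comes from a controlled trajectory, and so belongs to $\Omega$. ∎

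### B. A sufficient sampling period

**Theorem 2 (Sampling theorem).** Under Assumptions 1 and 2, let $\delta_2>\delta_1\ge0$ be rational. From $\mathcal H,\varphi,M,\Lambda,\delta_1,\delta_2$ alone, one can compute a rational $\tau^*>0$ with the following property. If some sample-and-hold strategy realizes $(\varphi,L)$ for $\mathcal S_{\delta_2}$, then for every $\tau\in(0,\tau^*]$ some strategy of period $\tau$ realizes $(\varphi,L)$ for $\mathcal S_{\delta_1}$.

We first confine fast sampling to the vicinity of the hyperplanes, then to the vicinity of their intersections, and so on until it disappears.

A *flat* is $\mathbb R^n$ or a nonempty intersection of members of $\mathcal H$. A family $\mathcal F$ of flats is *closed* if it includes every flat contained in one of its members. For $T\in(0,1]$, put
$$
g_{\mathcal F}(x)=T+\min\Big\{1,\operatorname{dist}\big(x,\textstyle\bigcup\mathcal F\big)\Big\},\qquad g_\emptyset=T+1.
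$$
A strategy is *$(\mathcal F,c)$-slow* if each command issued at a state $x$ has $h\ge c\,g_{\mathcal F}(x)$.

**Proposition 1 (Removing a flat).** Let $F$ be a maximal member of a closed family $\mathcal F$. Let $c,\gamma>0$ be rational, and let $\delta\ge0$ satisfy $\delta+6\gamma\le\delta_2$. From $\mathcal H,\mathcal F,F,\varphi,\Lambda,c,\gamma$ one can compute a rational $c'>0$, independent of $T$, such that the following holds. If an $(\mathcal F,c)$-slow strategy realizes $(\varphi,L)$ for $\mathcal S_{\delta+6\gamma}$, then an $(\mathcal F\setminus\{F\},c')$-slow strategy realizes it for $\mathcal S_\delta$.

*Proof of Theorem 2 from Proposition 1.* Let $p$ be the number of flats and put $\gamma=(\delta_2-\delta_1)/(6p+1)$. Let $T\le1$ be a positive lower bound on the holding times of the given strategy. For the family of all flats, $g_{\mathcal F}=T$, so that strategy is $(\mathcal F,1)$-slow.

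Remove the flats one at a time. This gives a strategy for $\mathcal S_{\delta_1+\gamma}$ whose holding times are at least a computable rational $c^*>0$, independent of $T$.

Put $\tau^*=\gamma c^*$. For $\tau\le\tau^*$, round each holding time $h$ up to a multiple $\tilde h$ of $\tau$, and ignore the intermediate samples. Then $1\le\tilde h/h\le1+\gamma$. Speeding up a trajectory of $\mathcal S_{\delta_1}$ from duration $\tilde h$ to duration $h$ changes its velocity by at most $\gamma$ and preserves its type. Lemma 1 completes the proof. ∎

The proof of Proposition 1 needs a way to discard scales. A *layered graph* has a finite vertex set contained in $\mathbb Z\times\mathcal Q$. The vertex $(j,q)$ has *level* $j$ and *label* $q$. Each edge has the form $(j,q)\to(j+\iota,q')$ with $\iota\in\{-1,0,1\}$. Its *length* is $2^j$, and its *weight* is $2^j\omega$ with $|\omega|\le1$. Its *pattern* is $(\iota,q',\omega)$. Lengths and weights add along walks.

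**Lemma 4 (Compression).** Given a finite set $\mathcal Q$ and $\eta$ with $1/\eta$ a positive integer, one can compute an integer $K$ with the following property. Let $G$ be a layered graph with all $\omega\in\eta\mathbb Z$ and no closed walk of positive weight. Let $s_0$ be a vertex and $k$ an integer. There are a layered graph $\tilde G$ with all levels at least $k-K$, a map $\pi$ from its vertices to those of $G$, and a vertex $\tilde s_0$ with $\pi(\tilde s_0)=s_0$, such that:

1. The map $\pi$ preserves labels and sets of outgoing patterns. It preserves levels above $k$, and sends levels at most $k$ to levels at most $k$.
2. Suppose a walk in $\tilde G$ from $\tilde s_0$ to $(i,q)$ has weight $W$ and length $\ell$. Then $G$ has a walk from $s_0$ to some $(i',q)$ of weight at least $W-\eta(\ell+2^{k+2})$. Here $i'=i$ if $i>k$, and $i'\le k$ otherwise.

The proof is in the Appendix.

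### C. Proof of Proposition 1

#### 1) The guide and the local geometry

Put the origin at a rational point of $F$, and write $x=x^\parallel+x^\perp$ with $x^\parallel\in F$ and $x^\perp\perp F$. Set
$$
r(x)=T+|x^\perp|,\qquad R(x)=g_{\mathcal F\setminus\{F\}}(x).
$$
These functions are 1-Lipschitz, $R\le2$, and $g_{\mathcal F}=\min\{r,R\}$. The *level* of $z$ is $j(z)=\lceil\log_2r(z)\rceil$.

Decrease $c$ so that $c\le1/100$. We may assume that the given strategy $\sigma$ satisfies
$$
c\,g_{\mathcal F}\le h\le3c\,g_{\mathcal F}.\tag{3}
$$
To achieve this, subdivide each hold. While the remaining time is at least $3c\,g_{\mathcal F}(x)$, take another sample after time $c\,g_{\mathcal F}(x)$ and keep the input. Otherwise use all the remaining time. Since speeds are at most one, the remaining time is always at least $c\,g_{\mathcal F}$ at the current sample.

By (3), one step changes $r$ and $R$ by at most three percent. Where $r(z)\le R(z)$, we have
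$$
c/2\le h/2^{j(z)}\le3c.\tag{4}
$$

Call $\mathcal S_\delta$ the *plant*, and call $\mathcal S_{\delta+6\gamma}$ controlled by $\sigma$ the *guide*. Let $\Theta_\delta(x,u,h,y)$ be the set of types of trajectories of $\mathcal S_\delta$ from $x$ to $y$ under the command $(u,h)$. A *node* is a possible finite sample history of the guide from $X_0$. It has a last position $z$ and a command $(u,h)$. Its *children* are its extensions by points $z_+$ with $\Theta_{\delta+6\gamma}(z,u,h,z_+)\ne\emptyset$.

Let $\mathcal H_F$ consist of the hyperplanes that contain $F$. Compute a positive rational $\kappa\le\min\{1/100,\gamma/(8\Lambda)\}$ such that, whenever $r(z_0)\le\kappa R(z_0)$, the ball
$$
\mathcal B(z_0)=B(z_0,4\kappa R(z_0))
$$
meets no $H\in\mathcal H\setminus\mathcal H_F$.

Such a $\kappa$ exists independently of $T$. If $H$ meets the ball, then $\operatorname{dist}(z_0,H)+\operatorname{dist}(z_0,F)\le5\kappa R(z_0)$. For small $\kappa$, this is impossible if $H\cap F=\emptyset$. Otherwise it gives $\operatorname{dist}(z_0,H\cap F)\le5C_H\kappa R(z_0)$, with $C_H$ computable by linear algebra. But $H\cap F\in\mathcal F\setminus\{F\}$, so this distance is at least $R(z_0)-T\ge R(z_0)/2$.

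On $\mathcal B(z_0)$ we have $|f(\cdot,u)-f(z_0,u)|\le\gamma$, and $L$ agrees with a labelling of the cells of $\mathcal H_F$. Apply Lemma 3 to each of the finitely many labellings of those cells, with $a=\gamma c/2$ and $b=2$. Let $\sim$ be the common refinement of the resulting partitions. We say that $x$ *matches $z$ at scale $d>0$* if
$$
x^\perp/d\ \sim\ z^\perp/2^{j(z)}.
$$

#### 2) Magnifying one step

**Lemma 5.** Let a node have position $z$, with $r(z)\le R(z)$, and command $(u,h)$. Let $x$ match $z$ at scale $d$, and put $N=d/2^{j(z)}$. Suppose that $B(z,h)$ and $B(x,Nh)$ lie in one ball $\mathcal B(z_0)$ as above. Suppose the plant can reach $x_+$ from $x$ under $(u,Nh)$. For $e\in F$ with $|e|\le\gamma$, and for $|\lambda-1|\le\gamma c/8$, define
$$
z_+^\parallel=z^\parallel+\frac{(x_+-x)^\parallel}{N}+he,\qquad z_+^\perp=\frac{\lambda x_+^\perp}{N}.\tag{5}
$$
Then
$$
\Theta_\delta(x,u,Nh,x_+)\subset\Theta_{\delta+6\gamma}(z,u,h,z_+).
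$$
In particular, $z_+$ defines a child. Moreover, $x_+$ matches $z_+$ at scale $d\,2^{j(z_+)-j(z)}/\lambda$.

*Proof.* Compute types using a labelling of the cells of $\mathcal H_F$ that agrees with $L$ on $\mathcal B(z_0)$. These cells are invariant under translation along $F$ and under positive scaling of the normal component.

Put $\hat h=h/2^{j(z)}$. For a plant trajectory $\mathbf x$ from $x$ to $x_+$ and $t\in[0,1]$, let
$$
\zeta(t)=\frac{\mathbf x(Nht)-x^\parallel}{d},\qquad
\tilde\zeta(t)=\zeta^\parallel(t)+t\hat he+\big(1+t(\lambda-1)\big)\zeta^\perp(t).
$$
Both paths have the type of $\mathbf x$. We have $|\zeta'|\le3c$ and $|\zeta|\le1+a+3c$, so both stay in $B(0,2)$. By (4),
$$
|\tilde\zeta'-\zeta'|\le\gamma\hat h+\gamma c/4\le2\gamma\hat h.
$$
Hence $\|\tilde\zeta'-\hat hf(z_0,u)\|<\hat h(\delta+4\gamma)$.

Since $a\le\gamma\hat h$, Lemma 3 gives a path of the same type from $z^\perp/2^{j(z)}$ to $\tilde\zeta(1)$, with the bound $\hat h(\delta+5\gamma)$. Multiply it by $2^{j(z)}$, translate it by $z^\parallel$, and run it in time $h$. It then joins $z$ to $z_+$ with speed at most one, so it stays in $\mathcal B(z_0)$. It is therefore a trajectory of $\mathcal S_{\delta+6\gamma}$ of the required type. The last assertion follows from (5). ∎

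#### 3) Constants and the invariant

Choose the following constants in order. None depends on $T$ or $\sigma$.

- Let $\eta\le\gamma c/60$ be the reciprocal of a positive integer.
- Let $\mathcal Q$ be the set of triples consisting of a $\sim$-class, a subset of $\mathcal M$ or the symbol "root", and one bit.
- Let $K$ be given by Lemma 4 for $\mathcal Q$ and $\eta$.
- Let $n_0\ge1$ be such that $n_0$ divisions by factors $\lambda$ with $|\lambda-1|\le\gamma c/8$ can bring any number in $[2^{-K-2},2^{K+2}]$ monotonically to $1$.

Finally, put
$$
\beta=\frac{\eta}{20|\mathcal Q|},\qquad
\theta=\min\Big\{\frac{\eta\beta}4,\frac{\gamma c\kappa}2\Big\},\qquad
\alpha=\frac{\eta\beta\theta}{n_0\,2^{n_0+K+8}},
$$
and $k(z)=\lceil\log_2(\alpha R(z))\rceil$.

The new strategy works in *rounds* and stores a node of the guide. At the start of each round, the plant state $x$ and the position $z$ of this node satisfy one of two conditions.

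**(I)** $r(z)>\kappa R(z)$ and $x=z$.

**(II)** $r(z)\le\kappa R(z)$, $|x^\parallel-z^\parallel|\le\theta R(z)$, and $x$ matches $z$ at a scale $2^i$. Here $i\ge k(z)-K-1$ is an integer, and either $i=j(z)$ or $\max\{i,j(z)\}\le k(z)+1$.

A round consists of finitely many plant steps. At its end, the stored node is replaced by a proper descendant. We will also ensure the following.

**(R)** Every plant path consistent with the commands and samples of the round has the type of some guide path through the samples appended to the node.

To initialize at $x\in X_0$, take $z=x$ and $i=j(x)$ if $r(x)\ge\alpha R(x)$. Then (I) or (II) holds.

Otherwise put $i=k(x)$. Let $j$ be the least integer such that $T+2^{j-i}|x^\perp|\le2^j$, so that $j\le i$. Take $z=x^\parallel+2^{j-i}x^\perp$. Minimality gives $j(z)=j$, so $x$ matches $z$ at scale $2^i$. Both points lie in $\mathcal B(x)$ and in the same cell of $\mathcal H_F$, so $z\in X_0$. Finally, $r(z)\le r(x)$ and $|z-x|\le\alpha R(x)$, which gives $|k(z)-i|\le1$ and (II).

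#### 4) Rounds with one step

In case (I), apply the guide's command and take $z_+=x_+$. Property (R) is immediate. Since $r(z_+)\ge\kappa R(z_+)/2\ge\alpha R(z_+)$, the invariant holds again, with $i=j(z_+)$ in case (II).

Next suppose (II) holds with $i=j(z)>k(z)+1$. Apply Lemma 5 with $z_0=z$ and $N=\lambda=1$. Choose $e$ to reduce the tangential error by $\gamma h$, or to zero if the error is smaller than that. Property (R) holds and the new normal components agree. The new tangential error is at most
$$
\max\{0,\theta R(z)-\gamma h\}\le\theta R(z_+).
$$
If $r(z_+)\le\kappa R(z_+)$, then (II) holds with $i=j(z_+)$. Otherwise $r(z)\ge\kappa R(z)/2$, so $\gamma h\ge\theta R(z)$. The error has then vanished, and (I) holds.

#### 5) Rounds close to the flat

It remains to treat (II) when the stored node $\nu_0$, at position $z_0$, satisfies $\max\{i,j(z_0)\}\le k(z_0)+1$. Put
$$
k=k(z_0),\quad E=\theta R(z_0),\quad e_0=\frac{(x-z_0)^\parallel}{E},\quad
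\bar k=\lfloor\log_2(\beta E)\rfloor,\quad D=2^{\bar k}.
$$
Then $|e_0|\le1$ and $\beta E/2<D\le\beta E$. The choice of $\alpha$ gives
$$
n_0\,2^{k+n_0+K+6}\le\eta D.\tag{6}
$$

*A finite graph of guide nodes.* Consider $\nu_0$ and all its descendants. For such a node $\nu$ at position $z$, put
$$
y(\nu)=(z-z_0)^\parallel,\qquad V(\nu)=\frac{2|y(\nu)|^2}{E}-\langle e_0,y(\nu)\rangle.
$$
The *state* of $\nu$ consists of its level $j(z)$, the class of $z^\perp/2^{j(z)}$, and the product of the guide's type sets along the steps from $\nu_0$ to $\nu$. For $\nu_0$, the last component is "root".

The function $V$ is bounded below. For each state $s$ that occurs, of level $j$, choose a node $\nu_s$ whose value is within $\eta2^j$ of the infimum of $V$ over nodes in that state. Write $V(s)$ and $y(s)$ for its values. Call $s$ *far* if $|y(s)|\ge\eta E$. Adding this bit identifies each state with an element of $\mathbb Z\times\mathcal Q$. The state $s_0$ of $\nu_0$ has $V(s_0)=0$.

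From each state $s$ of level $j\le\bar k$, draw an edge to the state of each child of $\nu_s$. Let $G$ be the part reachable from $s_0$. Its levels lie between $\log_2T$ and $\bar k+1$, and each edge changes the level by at most one.

Suppose a child of $\nu_s$ has state $s_+$ and tangential displacement $\Delta'$ from $\nu_s$. Then $|\Delta'|\le3c2^j$, and
$$
V(s_+)\le V(s)-\langle e_0,\Delta'\rangle+\frac{4\langle y(s),\Delta'\rangle+2|\Delta'|^2}{E}+2\eta2^j.\tag{7}
$$
If $|y(s)|\le E$, it follows that $V(s_+)\le V(s)+2^j$. Also, $V\le E$ implies $|y|\le E$. Every vertex is reached by a simple path, whose length is at most $2|\mathcal Q|D\le E$. Induction along that path shows that $V(s)\le E$ and $|y(s)|\le E$ throughout $G$.

Consequently, every chosen node in $G$ lies within $E+4D\le2E$ of $z_0$. At each of them $r\le2D\le R$, so (4) applies.

Give the edge $s\to s_+$ the weight $2^j\omega$, where $\omega$ is
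$$
\min\{1,\ 2^{-j}(V(s)-V(s_+))\}
$$
rounded down to a multiple of $\eta$. Then $|\omega|\le1$. Closed walks have nonpositive weight, and every walk from $s_0$ to $s$ has weight at most $-V(s)$.

If $s$ is not far, the fraction in (7) is at most $\eta2^j$. Together with $|\Delta'|\le2^j$, this gives
$$
\langle e_0,\Delta'\rangle\le2^j(\omega+4\eta).\tag{8}
$$

*Playing the compressed graph.* Apply Lemma 4 to $G$, $s_0$ and $k$. The plant's strategy follows a walk $\tilde s_t=(i_t,q_t)$ in $\tilde G$, starting at $\tilde s_0$. It maintains a scale $d_t=\mu_t2^{i_t}$ such that $x_t^\perp/d_t$ lies in the class recorded by $q_t$. Initially $d_0=2^i$, so $2^{-K-2}\le\mu_0\le2^{K+2}$.

At step $t$, apply Lemma 5 to the node $\nu_{\pi(\tilde s_t)}$, with scale $d_t$ and $e=\gamma e_0$. The next plant sample determines a child, and hence an edge of $G$. Follow the edge of $\tilde G$ with the same pattern, and write $2^{i_t}\omega_t$ for its weight. Lemma 5 maintains the matching with $\mu_{t+1}=\mu_t/\lambda$. Choose the factors $\lambda$ so that $\mu_t$ moves monotonically to $1$ and equals $1$ for $t\ge n_0$.

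Stop at the first $t\ge n_0$ at which $q_t$ is far or the length $\ell$ of the walk is at least $D$. This happens because all levels are at least $k-K$. By (6), the first $n_0$ steps have total length less than $D$ and stay below level $\bar k$. A step from level $\bar k$ ends the round. Thus no step starts above $\bar k$, and $\ell\le2D$ at the end.

By (4) and (6), the round lasts at most $3c\sum_td_t\le3c(\ell+\eta D)\le D$. The same bound holds for each initial part of the round, including its next hold. The plant starts within $2E$ of $z_0$. Hence all the balls required by Lemma 5 lie in $B(z_0,3E)\subset\mathcal B(z_0)$.

The nodes consulted during the round need not lie on a single branch of the guide. Nevertheless, by induction and Lemma 5, the type set recorded by $q_t$, for $t\ge1$, contains the type of every plant path consistent with the round so far.

*The drift.* Let $\Delta_t$ be the plant's tangential displacement at step $t$, and put $\Delta=\sum_t\Delta_t$. Then $|\Delta|\le D$. For steps $t\ge n_0$, the current state is not far and $\mu_t=1$. Equations (4), (5) and (8) give
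$$
\langle e_0,\Delta_t\rangle\le2^{i_t}\big(\omega_t+4\eta-\tfrac12\gamma c|e_0|^2\big).
$$
For $t<n_0$, the left side exceeds the right by at most $d_t+2\cdot2^{i_t}\le3\cdot2^{k+n_0+K+2}$. If $W$ is the weight of the whole walk, then (6) yields
$$
\langle e_0,\Delta\rangle\le W+\big(4\eta-\tfrac12\gamma c|e_0|^2\big)\ell+\eta D.
$$

Part 2 of Lemma 4 provides a vertex $s$ of $G$, carrying the final label of the walk, such that $W\le-V(s)+\eta(\ell+2^{k+2})$. Therefore
$$
\langle e_0,\Delta\rangle+V(s)\le12\eta D-\tfrac12\gamma c|e_0|^2\ell.\tag{9}
$$
End the round by storing $\nu_s$. Its label is not a root label, so it is a proper descendant of $\nu_0$. Its type set is the one recorded by the final label, which proves (R).

*Restoring the invariant.* Write $y=y(s)$. The new tangential error is $Ee_0+\Delta-y$. By the definition of $V$,
$$
|Ee_0+\Delta-y|^2\le E^2|e_0|^2+2E\big(\langle e_0,\Delta\rangle+V(s)\big)+2|\Delta|^2-2|y|^2.
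$$
Using (9), $|e_0|\le1$, $\gamma c\ell\le E$ and $|\Delta|\le D\le\beta E$, we obtain
$$
\frac{|Ee_0+\Delta-y|^2}{E^2}\le1+26\eta\beta-\frac{\gamma c\ell}{E}-\frac{2|y|^2}{E^2}.
$$
If $\ell\ge D$, then $\gamma c\ell/E\ge30\eta\beta$. Otherwise $s$ is far, and $2|y|^2/E^2\ge2\eta^2\ge40\eta\beta$. In both cases the error is at most $E(1-\eta\beta/2)$.

The new guide position $z$ is within $2E$ of $z_0$. Hence
$$
\theta R(z)\ge E(1-2\theta)\ge E(1-\eta\beta/2),
$$
which is the tangential bound in (II). Also $r(z)\le2D\le\kappa R(z)$ and $|k(z)-k|\le1$.

The plant matches $z$ at scale $2^{i_t}$, where $i_t\ge k-K$ is the final level of the walk. By Lemma 4, either $j(z)=i_t$, or both levels are at most $k$. Thus (II) holds.

#### 6) Correctness and holding times

Every choice above depends only on the plant's samples, so the construction defines a strategy. In case (I), the hold is at least $c\kappa R(x)$. In the other one-step rounds it is at least $c\alpha R(z)$. In rounds close to the flat it is at least
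$$
cd_t/2\ge c\alpha2^{-2K-3}R(z_0).
$$
In the last two cases, $R$ at the plant state is at most twice its value at the stored node. The strategy is therefore $(\mathcal F\setminus\{F\},c')$-slow with $c'=c\alpha2^{-2K-4}$.

Cut any controlled plant trajectory into rounds. By (R), each piece has the type of a guide path between the successive stored nodes. These nodes lie on one branch, so the guide paths concatenate to a $\sigma$-controlled trajectory from $X_0$. Its duration is infinite by (3), and it satisfies $\varphi$. By Lemma 1, so does the plant trajectory. This proves Proposition 1. ∎

### D. Robust decidability

**Theorem 3 (Robust decidability with exact labels).** Under Assumptions 1 and 2, there is an algorithm that solves Problem 1. Every strategy it returns is finite-state and has a constant rational sampling period.

*Proof.* Compute $\tau^*$ by Theorem 2 for the pair $\delta_2>\delta_3$, where $\delta_3=(\delta_1+\delta_2)/2$. Construct and solve the game of Theorem 1 for period $\tau^*$ and the pair $\delta_3>\delta_1$.

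If the controller wins, we obtain the required strategy. Otherwise no strategy of period $\tau^*$ works for $\mathcal S_{\delta_3}$. By Theorem 2, no sample-and-hold strategy works for $\mathcal S_{\delta_2}$. ∎

The choices of nodes in Proposition 1 need not be effective, because the algorithm uses only the resulting number $\tau^*$.

Define the *disturbance margin* $\delta^*$ as the supremum of those $\delta\ge0$ for which some sample-and-hold strategy realizes $(\varphi,L)$ for $\mathcal S_\delta$, with $\sup\emptyset=0$.

**Corollary 1.** Under Assumptions 1 and 2, $\delta^*$ can be computed to any prescribed accuracy. For every rational $\delta$ with $0\le\delta<\delta^*$, one can construct a finite-state periodic strategy realizing $(\varphi,L)$ for $\mathcal S_\delta$.

*Proof.* A constant disturbance of size greater than $M$ drives the state out of the bounded set $X$. Hence $\delta^*\in[0,M]$. Apply Theorem 3 to the two trisection points $\delta_1<\delta_2$ of the current enclosing interval. A positive answer gives $\delta^*\ge\delta_1$, and a negative answer gives $\delta^*\le\delta_2$. Repeating this computes $\delta^*$. If $\delta<\delta^*$, some iteration returns a strategy for a value $\delta_1>\delta$. ∎

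We can also answer Problem 2 of [1]. There, $L_\varepsilon(x)$ denotes the set of propositions that hold throughout $x+\varepsilon\mathbb B$, and negations are eliminated by introducing new propositions.

**Corollary 2.** Suppose Assumption 1 holds and $X,X_0$ are as in Assumption 2. Let $\varphi$ be built from propositions and Boolean constants using $\wedge$, $\vee$, until and release. Let $\varepsilon>0$ and $\delta_2>\delta_1\ge0$ be rational. Let $L$ be any labelling for which $L_{\varepsilon/2}$ can be evaluated at rational points. Then an algorithm either constructs a strategy realizing $(\varphi,L)$ for $\mathcal S_{\delta_1}$, or establishes that no sample-and-hold strategy realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_{\delta_2}$.

*Proof.* Add grid hyperplanes until every cell $C\subset X$ has diameter at most $\varepsilon/2$. Choose a rational $z_C\in C$ and set $L'=L_{\varepsilon/2}(z_C)$ on $C$. Then $L_\varepsilon\subset L'\subset L$ on $X$. Satisfaction of $\varphi$ is monotone in the labelling, so it suffices to apply Theorem 3 to $L'$. ∎

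**Remark 1.** The disturbance gap cannot be dropped in this input model. For $x'=a(1-x)$ on $X=[0,1]$, with $x(0)=0$ and no disturbance, $\Diamond(x>0)$ holds exactly when $a>0$. This is undecidable for computable reals $a\in[0,1]$.

## V. Examples

**Example 1 (Crossing once).** Take $f(x,u)=u$, $U=X=[-1,1]$, $X_0=\{-1/2\}$, and the formula (1). For $\delta<1$, use period $1/8$. Apply $u=1$ when the sample is below $1/2$, and $u=-1$ otherwise. The state increases strictly until it reaches $1/2$, and afterwards stays in $[1/4,3/4]$. For $\delta\ge1$, the disturbance can hold the state still. Thus $\delta^*=1$.

In contrast, $(\varphi,L_\varepsilon)$ is unrealizable for every $\varepsilon>0$, even without disturbance. The margin in Corollary 1 therefore cannot be obtained by letting $\varepsilon$ tend to zero.

**Example 2 (The period must depend on the formula).** Take
$$
x_1'=1-x_1,\qquad x_2'=u,\qquad U=[-1,1],
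$$
on $X=[-1,2]\times[-1,1]$, starting at the origin. Let $p_\pm$ hold where $x_1<1/2$ and $\pm x_2>0$. For $k\ge2$, let $\varphi_k$ require $k$ successive visits, alternately to $p_+$ and $p_-$.

With $\delta=1/4$, the inequality $x_1<1/2$ holds before time $2/5$. Apply $u=1$ until a sample has $x_2>0$, then $u=-1$ until a sample has $x_2<0$, and so on. Each leg takes at most two periods, so every period below $1/(5k)$ works.

With $\delta=0$, all visits must occur before time $\ln2$, and $x_2$ is monotone during each hold. A successful period is therefore less than $1/(k-1)$. Hence $\tau^*$ must depend on $\varphi$, even when the system, the regions and the disturbance gap are fixed.

## VI. Conclusions

For computable Lipschitz systems with bounded state constraints and rational polyhedral regions, an arbitrarily small gap in an additive disturbance makes sampled-data temporal logic control decidable. The specification need not be altered, and the sampling rate need not be bounded beforehand. The optimal disturbance margin is computable and is approached by finite-state periodic controllers.

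The period $\tau^*$ produced by the proof is extremely small, and we make no claim of practical efficiency. The proof uses disturbances in every direction, and it does not cover controllers that observe events between samples. It also uses the invariance of a polyhedral corner under magnification. Whether Theorem 3 extends to semialgebraic regions, whose cusps lack this invariance, is left open.

## Appendix

### A. Proof of Lemma 1

Each part uses induction on subformulas. Only the case $\psi=\psi_1\mathcal U\psi_2$ needs comment.

For part 1, let $b$ be the junction time. In $\mathbf x\mathbf y$, the formula $\psi$ holds at $t\le b$ exactly when it has a witness in $[t,b]$, or $\psi_1$ holds on $[t,b]$ and $\psi$ holds at $b$. This is the rule for evaluating $\mathbf x$ with the truth vector at $b$. The argument also applies when $\mathbf y$ is infinite.

For part 2, let $\chi$ be the time change. A witness $t'$ for $\mathbf x\circ\chi$ at $t$ gives the witness $\chi(t')$ for $\mathbf x$ at $\chi(t)$. Conversely, a witness $s'$ for $\mathbf x$ gives as witness the least $t'\ge t$ with $\chi(t')=s'$. The additional rule involving $v$ is also preserved.

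For part 3, let $m_i$ be the type of the $i$th piece and $v_i$ the truth vector at $t_i$. By the argument for part 1,
$$
v_i=m_i(v_{i+1}).\tag{10}
$$
The $\psi$-component of $m_i(v)$ depends only on the components of $v$ at until-subformulas of $\psi$, including $\psi$ itself. Once the values of proper subformulas are fixed, (10) reads
$$
v_i(\psi)=a_i\vee\big(b_i\wedge v_{i+1}(\psi)\big).
$$
Here $a_i$ says that there is a witness within piece $i$, and $b_i$ says that $\psi_1$ holds throughout it. The value $a_i$ is obtained by applying $m_i$ to $v_{i+1}$ with its $\psi$-component set to zero.

The actual truth values form the least solution of this recursion, since every witness lies in some piece. This is the only solution having no tail on which $v_i(\psi)=1$ and $a_i=0$ throughout. Thus (10) and these tail conditions determine $(v_i)$ from $(m_i)$.

Let $\Omega$ consist of the sequences that admit such a solution with $v_0(\varphi)=1$. A generalized Büchi automaton that guesses $(v_i)$ recognizes $\Omega$. ∎

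### B. Proof of Lemma 2

Put $\mathcal V=\{v:\|v-w\|<\rho\}$, and write $C(x)$ for the cell of $x$. Order the cells by $C\le C'$ if $C$ lies in the closure of $C'$. Checking signs gives the following fact: a convex combination of points in cells $\le C'$, with positive weight on a point of $C'$, lies in $C'$.

Call a cell-valued signal $\mathbf c$ on $[0,1]$ *continuous* if each $s$ has a neighbourhood on which $\mathbf c\ge\mathbf c(s)$. The cell signal of a continuous path has this property. Let $\operatorname{Out}(x)$ be the set of cells $C\ge C(x)$ that meet $x+(0,\infty)\mathcal V$.

Call $(x,y,h,m)$, with $h>0$, an *outgoing piece* if $(y-x)/h\in\mathcal V$ and $m$ is the type of a continuous signal $\mathbf c$ satisfying
$$
\mathbf c(0)=C(x),\qquad\mathbf c(1)=C(y),\qquad\mathbf c((0,1])\subset\operatorname{Out}(x).
$$
Define *incoming pieces* in the same way, but replace the last condition by the requirement that $\mathbf c([0,1))$ consist of cells $C\ge C(y)$ that meet $y-(0,\infty)\mathcal V$.

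For fixed endpoint cells, allowed cells and $m$, the existence of $\mathbf c$ is a first-order satisfiability question over $([0,1],<)$ with unary predicates. It is decidable by [18]. The remaining conditions are semialgebraic. Hence pieces form effectively semialgebraic sets, uniformly in $w$ and $\rho$.

*Every piece is realized by a path with velocity in $\mathcal V$.* Consider an outgoing piece. Choose $t_0\in(0,h)$ and vectors $v_C\in\mathcal V$, for $C\in\operatorname{Out}(x)$, such that $x+tv_C\in C$ for $0<t\le t_0$. Take $v_{C(y)}=(y-x)/h$. For $s\in(0,1]$, put
$$
a_C(s)=\min\big\{1,\operatorname{dist}(s,\{s':C\not\le\mathbf c(s')\})\big\},\qquad
v(s)=\frac{\sum_Ca_C(s)v_C}{\sum_Ca_C(s)}.
$$
By continuity of $\mathbf c$, we have $a_C(s)>0$ exactly when $C\le\mathbf c(s)$. Thus $v$ is locally Lipschitz, and $x+tv(s)\in\mathbf c(s)$ for $0<t\le t_0$. Extend $v$ linearly over $[1,2]$ so that $v(2)=v_{C(y)}$.

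Choose $\epsilon>0$ smaller than the distance from the convex hull of the $v_C$ to the complement of $\mathcal V$. For $0<t\le t_0$, define $s(t)\in(0,2]$ by
$$
\int_{s(t)}^2\Big(|v'(s)|+\frac1s\Big)\,ds=\epsilon\ln\frac{t_0}{t}.
$$
Set $s(t)=2$ for $t\ge t_0$. Then $s$ is continuous and nondecreasing, and it tends to $0$ as $t\to0$. Moreover, $t\,|\frac{d}{dt}v(s(t))|\le\epsilon$ almost everywhere.

The path $x+tv(s(t))$ therefore has velocity in $\mathcal V$ and reaches $y$ at time $h$. Its cell signal is a time change of $\mathbf c$, so its type is $m$. Reversing time gives the construction for incoming pieces.

*Every path reduces to boundedly many pieces.* Let $\mathbf x$ have velocity in $\mathcal V$. All its average velocities lie in $\mathcal V$. Each time $t$ has a neighbourhood in which the cells of $\mathbf x$ are $\ge C(\mathbf x(t))$. Within this neighbourhood, restrictions starting at $t$ give outgoing pieces, and restrictions ending at $t$ give incoming pieces. By compactness (Cousin's lemma), $\mathbf x$ is a finite concatenation of pieces.

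If two nonconsecutive breakpoints have the same colour, replace the part between them by a straight segment. This segment is itself a piece. By the shortcut rule, the type and the colours of the remaining breakpoints are unchanged. Repeating this leaves at most $2N_0$ pieces.

Thus $m\in\Theta(x,y;w,\rho)$ exactly when at most $2N_0$ consecutive pieces join $x$ to $y$, have total duration one, and have types whose product is $m$. Quantifier elimination completes the proof. ∎

### C. Proof of Lemma 4

*Auxiliary vertices.* Introduce a new label $*$ and a new label $\bar q$ for each $q\in\mathcal Q$. If $s_0$ has level $j_0\le k$, add the path
$$
(k,*)\to(k-1,*)\to\cdots\to(j_0,*)\to s_0.
$$
For each original vertex $(j,q)$ with $j\le k$, add the path
$$
(j,q)\to(j,\bar q)\to(j+1,\bar q)\to\cdots\to(k,\bar q).
$$
Give all new edges weight zero. They create no closed walks. Continue to call the graph $G$.

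*Construction.* For $j\le k$, let $A_j(q,q')$ be $2^{-j}$ times the largest weight of a walk from $(j,q)$ to $(j,q')$ within levels at most $j$. Empty walks are allowed, and the value is $-\infty$ if there is no walk. A finite maximum is attained by a simple path, so in that case $|A_j(q,q')|\le2(2|\mathcal Q|+1)$.

The *signature* of level $j$ records its labels, their outgoing patterns, and all the values $\lfloor A_j(q,q')/\eta\rfloor$. Let $K$ be the resulting computable bound on the number of signatures.

Start with $a_k=k$. While level $a_i$ is nonempty, let $b_i$ be the lowest level with the same signature, and put $a_{i-1}=b_i-1$. The signatures of the levels $a_i$ are distinct, so at most $K$ nonempty levels are selected.

Let $\tilde G$ agree with $G$ above level $k$. Give its level $i\le k$ the labels and outgoing patterns of level $a_i$, and put $\pi(i,q)=(a_i,q)$. Above level $k$, let $\pi$ be the identity.

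Every edge has a target. For downward edges, this holds because $a_i$ and $b_i$ have the same patterns and $b_i-1=a_{i-1}$. For upward edges from $i<k$, it holds because $a_i+1=b_{i+1}$ has the same labels as $a_{i+1}$. Edges between levels $k$ and $k+1$ are unchanged.

If $j_0>k$, put $\tilde s_0=s_0$. Otherwise follow the unique path from $(k,*)$ in $\tilde G$ until it leaves the label $*$, and call the vertex reached $\tilde s_0$. Only level $j_0$ of $G$ has the pattern of this last edge, so $\pi(\tilde s_0)=s_0$. Deleting the auxiliary vertices at the end will give part 1.

*Weights.* We claim that a walk in $\tilde G$ from $(i,q)$ to $(i,q')$ within levels at most $i\le k$, of weight $W$ and length $\ell$, satisfies
$$
W-\eta\ell\le2^iA_{a_i}(q,q').\tag{11}
$$
We use induction from the lowest level upward. The empty walk satisfies (11).

For a nonempty walk, identify levels $i$ and $i-1$ with levels $b_i$ and $b_i-1=a_{i-1}$ of $G$. Edges with an endpoint at level $i$ become edges of $G$, with weights multiplied by $2^{b_i-i}$. Replace each maximal subwalk within levels at most $i-1$ using the induction hypothesis. The first edge has length $2^i$ and belongs to none of these subwalks. Therefore
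$$
2^iA_{b_i}(q,q')\ge W-\eta(\ell-2^i).
$$
Equality of signatures gives $A_{a_i}\ge A_{b_i}-\eta$, which proves (11).

Since $a_k=k$, we can apply (11) to every maximal subwalk within levels at most $k$. Thus each walk in $\tilde G$ whose endpoints have level at least $k$ has a counterpart in $G$, with the same endpoints and with weight at least $W-\eta\ell$.

Finally, take a walk from $\tilde s_0$ to $(i,q)$ that uses no auxiliary labels. If it starts at a level at most $k$, prepend the path from $(k,*)$. If $i\le k$, append the path to $(k,\bar q)$. These additions have weight zero and total length at most $2^{k+2}$.

Take the counterpart of the extended walk in $G$ and delete its auxiliary parts. What remains starts at $s_0$ and ends at a vertex $(i',q)$, where $i'=i$ if $i>k$ and $i'\le k$ otherwise. Its weight is at least $W-\eta(\ell+2^{k+2})$. This proves part 2. ∎
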